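# Partial Correlation Screening with Few Samples Is as Hard as Planted q-SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial correlation screening seeks strong conditional dependencies among $p$ features from a small number $n$ of samples. The PARSEC method of Neo, Radchenko and Rajaratnam uses $O(p^2)$ operations to give every pair a p-value that is exact under a diagonal covariance. We ask how much any method can achieve at a comparable cost.

We consider Gaussian data with $n=o(\log p)$ and a covariance that is diagonal outside one unknown block of fixed size $q\ge3$. We construct a block containing a partial correlation that tends to $-1$. Any rule that reports this edge more often, by a constant margin, than it reports a pair in pure noise yields an algorithm for planted $q$-SUM. At fixed $n$, and with a large enough polynomial modulus, the reduction preserves the exponent of the running time.

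Conversely, for $n>q$, a $q$-SUM solver finds all edges with $1-\rho^2$ slightly below $p^{-2q/(n-q)}$ or smaller, with high probability and at most $\binom q2$ false discoveries. Up to an additive $q^2/(n-q)$, the time exponent for finding these edges therefore lies between the average-case and worst-case exponents of $q$-SUM. If the average-case exponent exceeds 2 for some $q$, then at every large fixed $n$, valid p-values computed in quadratic time have asymptotic power at most their level at some such edge.

Finally, under the assumptions of its Poisson approximation, PARSEC itself can be run in $O(p\log p)$ operations plus a constant per discovery.

## 1 Introduction

Many studies measure far more features than samples. Partial correlations are attractive in such studies because they describe the dependence between two features after all others are accounted for. A useful screening method should control false discoveries, find the largest partial correlations, and remain affordable as the number of features grows. This paper concerns the extent to which these three goals are compatible.

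Hero and Rajaratnam (2011, 2012) developed screening theory for the regime where the sample size $n$ is fixed and the dimension $p$ diverges. Neo, Radchenko and Rajaratnam (2025) introduced PARSEC, which thresholds rescaled minimum-norm regression coefficients. They obtain exact marginal p-values under a diagonal covariance, Poisson approximations under block-sparsity, and a running time of $O(np^2+n^2p+n^3)$. Their theorems address error control and cost. They leave open whether some method of this cost can be guaranteed to find partial correlations close to $\pm1$.

Methods with such guarantees, and no restriction on the condition number, are much slower. The faster of the two algorithms of Misra, Vuffray and Lokhov (2020) takes order $p^{d+1}$ operations on graphs of degree $d$ and uses order $d\log p$ samples. Kelner, Koehler, Meka and Moitra (2020) give efficient algorithms for attractive and walk-summable models.

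There are two kinds of evidence that some expense is unavoidable. Worst-case reductions show that sparse linear dependencies are hard to find among adversarial vectors (Erickson, 1999; Har-Peled, Indyk and Mahabadi, 2018; Gupte and Vaikuntanathan, 2021). These vectors are not samples from a sparse Gaussian model.

For random data, Brennan and Bresler (2020) prove conditional hardness of negatively spiked sparse PCA, and Kelner, Koehler, Meka and Rohatgi (2024) give low-degree evidence of hardness for Gaussian graphical models. Gupte, Vafa and Vaikuntanathan (2024) reduce lattice problems to sparse regression, with ill-conditioned designs or non-identifiable solutions. These results let the sparsity and the sample size grow. They do not determine the polynomial cost when both are fixed.

In this paper, we tie that cost to $q$-SUM, the problem of choosing one number from each of $q$ lists so as to reach a given sum. Our lower bound uses Gaussian data in which all but $q$ features are independent noise. It applies to every algorithm, and it excludes any constant advantage over guessing. It therefore covers marginal p-values, FWER, $k$-FWER and FDR together. Our upper bound shows that a $q$-SUM solver also suffices, for every covariance with one block of size $q$. To our knowledge, neither direction was known for this regime. The lower bound is an unconditional reduction, and its numerical consequences depend on the hardness of $q$-SUM.

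Section 2 describes the screening method behind the upper bound. Section 3 states the main results and their consequences for inference. Section 4 shows that PARSEC can be run in nearly linear time. The proofs are in the appendices.

## 2 Methodology

### 2.1 Preliminaries

The rows of the $n\times p$ matrix $\mathbb X=[\mathbf X_1,\dots,\mathbf X_p]$ are independent $N(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors. With $\boldsymbol\Sigma^{-1}=(\omega_{jk})$, the partial correlations are $\rho^{jk}=-\omega_{jk}/\sqrt{\omega_{jj}\omega_{kk}}$. A pair with $\rho^{jk}\neq0$ is an *edge*. The covariance is *block-sparse of degree $q$* if there is a set $B$ of $q$ features such that each feature outside $B$ is independent of all the others.

Throughout, $q\ge3$ is fixed, $p\to\infty$ and $n=o(\log p)$. This includes fixed $n$, and it implies $2^{O(n)}=p^{o(1)}$.

Put $m=n-1$. The U-score $\mathbf U_j\in\mathbb R^m$ is the centered and normalized column $\mathbf X_j$, written in an orthonormal basis of $\mathbf 1^\perp$. If feature $j$ is independent of the others, then $\mathbf U_j$ is uniform on the unit sphere and independent of the other U-scores.

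A *screening rule* with running time $T$ is a randomized algorithm that reads $\mathbb X$ and writes a list $\mathcal R$ of pairs within $T$ operations. Real arithmetic, comparisons, square roots, exponentials, and uniform or normal draws have unit cost. Integer parts may be taken only when the result has polylogarithmically many bits. Parameters that vary with $p$ are supplied to all algorithms.

In the *$q$-SUM problem* we are given $q$ lists of at most $N$ integers and a target. We must choose one entry from each list so that the entries add up to the target. The meet-in-the-middle method (Horowitz and Sahni, 1974) does this in time $N^{\lceil q/2\rceil+o(1)}$.

### 2.2 The sum screening method

For $n>q$, define
$$
\ell=\frac{\log p}{n},\qquad \tau=\frac{p^{-q/(n-q)}}{\ell},\qquad \Delta=\frac{q^2}{n-q}.
$$
Note that $\ell\to\infty$. We call an edge *strong* if
$$
1-(\rho^{jk})^2\le \tau^2/\ell^2=\ell^{-4}p^{-2q/(n-q)}. \tag{1}
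$$
For comparison, PARSEC's FWER screening level has $1-\rho^2\asymp p^{-4/(n-2)}$, which is the same power of $p$ with $q=2$.

An endpoint of a strong edge is nearly a linear combination of the other features in its block. Once the coefficients are guessed and the U-scores are rounded, finding this combination is a $q$-SUM problem. The coefficients can be arbitrarily large in an ill-conditioned block. We handle this by finding one feature at a time and projecting out those already found.

**Algorithm 1 (sum screening).** Let $\Lambda=(\tau/\sqrt m)\mathbb Z^m$ and $D=\emptyset$. While $|D|<q$, perform the following round.

1. Set $r=q-|D|$. For $i\notin D$, let $\mathbf V_i$ be the projection of $\mathbf U_i$ onto the orthogonal complement of $\mathrm{span}\{\mathbf U_j:j\in D\}$.
2. Repeat the following $\lceil\log p\rceil$ times.
   - Give the indices outside $D$ independent uniform colors in $[r]$.
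   - For each $(w_1,\dots,w_r)$ with $w_1=1$ and $w_2,\dots,w_r\in\tau\mathbb Z\cap[-1,1]$, form $r$ lists. List $l$ holds the vectors $w_l\mathbf V_i$, for $i$ of color $l$, rounded to the nearest point of $\Lambda$.
   - For each such family of lists and each target in $\Lambda$ of norm at most $3q\tau/2$, call a $q$-SUM solver.
3. If no call returns a solution, leave the loop. Otherwise take one returned solution and add its index of color 1 to $D$.

Report all pairs contained in $D$.

Lattice vectors are encoded as integers in a base large enough to prevent carries. When $r<q$, the remaining lists are $\{0\}$. The random coloring is the device of Alon, Yuster and Zwick (1995).

## 3 Theoretical limits of scalable screening

### 3.1 Preliminaries

An instance of *planted $q$-SUM* with parameters $(N,M)$ is generated as follows. Draw $J=(j_1,\dots,j_q)$ uniformly from $[N]^q$. Then draw $a=(a_{l,i})\in\mathbb Z_M^{q\times N}$ uniformly subject to $\sum_l a_{l,j_l}=0$. The task is to recover $J$ from $a$.

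For $\theta\ge q$, set $M=\lceil N^\theta\rceil$. Let $s_q(\theta)$ be the infimum of the $s\ge1$ for which some $O(N^s)$-time algorithm succeeds with probability bounded away from zero along an infinite sequence of $N$. We use three exponents.

- The *average-case exponent* is $s_q=s_q(q)$.
- The *sparse planted exponent* is $s_q^-=\inf_{\theta\ge q}s_q(\theta)$.
- The *worst-case exponent* $s_q^+$ is the infimum of the $s\ge1$ for which an $O(N^s)$-time algorithm finds a solution, with probability at least $1/2$, on every solvable instance with $O(\log^2N)$-bit entries.

When $M=N^q$, summing over possible outputs shows that an algorithm's probability of recovering $J$ equals its probability of finding a zero sum in completely uniform lists. Thus $s_q$ describes the usual average-case problem. Uniform lists contain a zero sum with probability at least $1/2$, by the second moment method. Hence
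$$
s_q^-\le s_q\le s_q^+\le\lceil q/2\rceil .
$$

The classical $q$-SUM conjectures assert that meet-in-the-middle is optimal. For their average-case and planted forms, see LaVigne, Lincoln and Vassilevska Williams (2019), Dinur, Keller and Klein (2021), and Agrawal et al. (2024). Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021) give evidence from worst-case lattice problems that the average-case exponent grows with $q$. Our theorems hold whatever the true exponents are.

We now define the hard model. Let $0<\varepsilon\le1/2$ and $h=\sqrt{(1-\varepsilon^2)/(q-1)}$. For a tuple $I=(i_1,\dots,i_q)$ of distinct features, let $P_I$ be the law under which
$$
\mathbf X_{i_q}=h(\mathbf X_{i_1}+\dots+\mathbf X_{i_{q-1}})+\varepsilon\mathbf Z, \tag{2}
$$
where $\mathbf Z$ and the columns other than $\mathbf X_{i_q}$ are independent $N(0,\mathbf I_n)$ vectors. The covariance is block-sparse of degree $q$ and has unit diagonal.

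Features $i_1$ and $i_2$ are marginally independent. However, $\omega_{i_1i_1}=\omega_{i_2i_2}=1+h^2/\varepsilon^2$ and $\omega_{i_1i_2}=h^2/\varepsilon^2$, so
$$
\rho^{i_1i_2}=-\frac{h^2}{h^2+\varepsilon^2},\qquad 1-(\rho^{i_1i_2})^2\le2q\varepsilon^2. \tag{3}
$$

Let $P_\emptyset$ be the law with independent standard normal entries. For a screening rule, define
$$
\alpha=E_\emptyset|\mathcal R|\Big/\binom p2,\qquad \beta=\operatorname{ave}_I\,P_I\big(\{i_1,i_2\}\in\mathcal R\big).
$$
Thus $\alpha$ is the rate at which pairs are reported in pure noise, and $\beta$ is the power at the edge (3), averaged over its location. A rule that ignores the data has $\beta=\alpha$.

### 3.2 Theoretical Results

**Result 1.** Our first theorem converts any constant advantage into a $q$-SUM algorithm.

**Theorem 1.** *Fix $q\ge3$ and $\gamma>0$. Let $n=o(\log p)$, $p^{-O(1)}\le\varepsilon\le1/2$, $N=\lfloor p/q\rfloor$ and $N^q\le M\le p^{O(1)}$. Suppose that a screening rule has running time $T$ and satisfies $\beta-\alpha\ge\gamma$. Then, for large $p$, planted $q$-SUM with parameters $(N,M)$ can be solved with probability at least $c(q,\gamma)>0$ in time*
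$$
(T+p)\Big(1+\frac{\varepsilon^{-n}}{M}\Big)p^{o(1)}.
$$

At fixed $n$, a polynomial modulus absorbs the middle factor.

**Corollary 1.** *Fix $n$, $q\ge3$ and $b>0$, and let $\varepsilon=p^{-b}$. Every rule with running time $O(p^s)$, where $1\le s<s_q^-$, satisfies $\beta\le\alpha+o(1)$.*

**Remark 1.** The bound does not depend on $n$ or $b$. It holds for any fixed number of samples, and for partial correlations approaching $-1$ at any polynomial rate.

**Remark 2.** For PARSEC, the conclusion needs no complexity assumption. At fixed $n$, the law of large numbers gives $(m/p)\sum_j\mathbf U_j\mathbf U_j^\top\to\mathbf I$ under $P_I$. The PARSEC statistic for $\{i_1,i_2\}$, recalled in (4) below, therefore differs by $o_P(1)$ from the sample correlation of two independent features. Its p-value is asymptotically uniform. Theorem 1 shows what it would cost to repair this.

**Result 2.** The edge is nevertheless statistically easy to find, as is every strong edge.

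**Theorem 2.** *Fix $q\ge3$ and let $q<n=o(\log p)$. Uniformly over Gaussian laws that are block-sparse of degree $q$, the following hold with probability tending to one.*

1. *Algorithm 1 reports every strong edge.*
2. *No reported pair contains a feature that is independent of all the others. In particular, there are at most $\binom q2$ discoveries, and none if $\boldsymbol\Sigma$ is diagonal.*

*With meet-in-the-middle as the solver, the running time is at most $p^{\lceil q/2\rceil+\Delta+o(1)}$. For every $\delta>0$, there is a solver for which it is $O(p^{s_q^++\Delta+\delta})$.*

**Remark 3.** Algorithm 1 is a screening method. It does not decide which of the pairs inside $D$ are edges.

**Result 3.** The two theorems locate the cost of finding strong edges.

**Corollary 2.** *Fix $q\ge3$ and $\delta>0$, and let $q<n=o(\log p)$. Consider Gaussian laws that are block-sparse of degree $q$.*

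1. *Time $O(p^{s_q^++\Delta+\delta})$ suffices to report all strong edges, in a list of at most $\binom q2$ pairs, with probability tending to one.*
2. *For every rule with $p\le T\le p^{s_q-\Delta-\delta}$, some such law has a strong edge that is reported with probability at most $\alpha+o(1)$.*

**Remark 4.** If $n\to\infty$ with $n=o(\log p)$, then $\Delta\to0$. The two bounds then match whenever $s_q=s_q^+$, as under the classical conjectures. In that case the attainable power jumps from chance level to one at a single time exponent. At fixed $n$, a gap of order $q^2/(n-q)$ remains.

### 3.3 Consequences for ultra-high dimensional inference

Suppose that $s_q>2$ for some $q$, and fix $n$ so large that $\Delta<s_q-2$. This hypothesis is far weaker than optimality of meet-in-the-middle. Consider any method that runs in time $O(p^2)$, and take $\varepsilon=\tau/(\ell\sqrt{2q})$ in (2). The proof of Corollary 2 gives $\beta\le\alpha+o(1)$, with the following consequences.

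**Marginal p-values.** If the p-values are valid under $\boldsymbol\Sigma=\mathbf I$, thresholding them at a fixed $t$ gives $\alpha\le t$. Hence the average power at the strong edge is at most $t+o(1)$.

**$k$-FWER.** If $P_\emptyset(|\mathcal R|>k)\le\alpha_0$, then $\beta\le\alpha_0+k/\binom p2+o(1)$. This includes $k$ proportional to $p^2$, as in the simulations of Neo et al. (2025).

**FDR.** Under $\boldsymbol\Sigma=\mathbf I$, the FDR equals the FWER. Control at level $\alpha_0$ therefore forces $\beta\le\alpha_0+o(1)$.

Only error control under the identity covariance is used here. The alternatives are ill-conditioned, as is any correlation matrix with a partial correlation near $\pm1$. They belong to the block-sparse class of Neo et al., but we do not impose the uniform density bound in their assumption A1.

## 4 Algorithms and computational properties of PARSEC

We now show that PARSEC does not need its quadratic budget. Let $\mathbf S_j=\sum_{i\ne j}\mathbf U_i\mathbf U_i^\top$. At level $\rho\in(0,1)$, PARSEC reports the pairs $j<k$ with $|H_{jk}|\ge\rho$, where
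$$
H_{jk}=\frac{\mathbf U_j^\top\mathbf S_j^{-1}\mathbf U_k}{\|\mathbf S_j^{-1}\mathbf U_k\|}. \tag{4}
$$
Let $N_\rho$ be the number of reported pairs.

**Theorem 3.** *Let $\psi=\arccos\rho$. If $\max_j\|(m/p)\mathbf S_j-\mathbf I\|_{\rm op}\le\psi/\pi$, then the PARSEC discoveries can be listed exactly in $2^{O(n)}(p\log p+N_\rho)$ operations.*

The Poisson approximation in Theorem 1 of Neo et al. (2025) takes $n$ fixed. Its assumptions make the above maximum $O_P(\delta_p)$ for a sequence $\delta_p=o(1-\rho)$. Since $1-\rho\le\psi$, our condition then holds with probability tending to one, and the cost is $O(p\log p+N_\rho)$.

The proof adapts the grid method of Bentley, Stanat and Williams (1977). Hero and Rajaratnam (2012) used approximate neighbor search for a similar purpose. Because of the factor $2^{O(n)}$, the gain is asymptotic.

## 5 Conclusion

For Gaussian data with $q<n=o(\log p)$ and one block of fixed size $q$, the time exponent for finding strong partial correlations lies between $s_q-\Delta$ and $s_q^++\Delta$. PARSEC's running time can be improved to nearly linear under its own assumptions. If $s_q>2$ for some $q$, however, no quadratic-time method can combine its error control with a general guarantee of power.

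Two questions remain open. One is to close the gap between the bounds at fixed $n$. The other is to extend the upper bound from a single block to all graphs of bounded degree.

## References

Agrawal, S., Saha, S., Schwartzbach, N. I., Vanukuri, A. and Vasudevan, P. N. (2024). $k$-SUM in the sparse regime: complexity and applications. *CRYPTO*.

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.

Bentley, J. L., Stanat, D. F. and Williams, E. H. (1977). The complexity of finding fixed-radius near neighbors. *Inform. Process. Lett.* 6.

Brakerski, Z., Stephens-Davidowitz, N. and Vaikuntanathan, V. (2021). On the hardness of average-case $k$-SUM. *RANDOM*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Dinur, I., Keller, N. and Klein, O. (2021). Fine-grained cryptanalysis: tight conditional bounds for dense $k$-SUM and $k$-XOR. *FOCS*.

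Erickson, J. (1999). New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* 28.

Goldreich, O. (2001). *Foundations of Cryptography*, Volume 1. Cambridge University Press.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. *STOC*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *TCC*.

Gupte, A. and Vaikuntanathan, V. (2021). The fine-grained hardness of sparse linear regression. arXiv preprint.

Har-Peled, S., Indyk, P. and Mahabadi, S. (2018). Approximate sparse linear regression. *ICALP*.

Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *J. Amer. Statist. Assoc.* 106.

Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. *IEEE Trans. Inform. Theory* 58.

Horowitz, E. and Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *J. ACM* 21.

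Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* 9.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*. arXiv:1905.01282.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*. arXiv:2402.15409.

LaVigne, R., Lincoln, A. and Vassilevska Williams, V. (2019). Public-key cryptography in the fine-grained setting. *CRYPTO*.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*. arXiv:1703.04886.

Neo, E., Radchenko, P. and Rajaratnam, B. (2025). Large scale partial correlation screening with uncertainty quantification. arXiv:2509.17128.

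## Appendix A: Proofs

### A.1 Additional notation

Let $\varphi_v$ be the $N(0,v^2)$ density, and let $\varphi=\varphi_1$. For a vector argument, we take the product over coordinates. Write $\mathbb T=\mathbb R/\mathbb Z$. For arrays of $qN$ columns indexed by $(l,i)\in[q]\times[N]$, let $P_J$ be the law (2) with block $((1,j_1),\dots,(q,j_q))$.

For fixed $R$, a ball of radius $R\sqrt m$ in $\mathbb R^m$ contains $2^{O(m)}$ integer points, by comparison of volumes. These points can be enumerated in time $2^{O(m)}$.

We use the following result (Goldreich and Levin, 1989; see Goldreich, 2001, Section 2.5.2).

**Goldreich–Levin theorem.** *Given $d$ and $\nu>0$, a randomized algorithm selects $\mathrm{poly}(d/\nu)$ points of $\mathbb F_2^d$ in advance. From the values of any $G:\mathbb F_2^d\to\{0,1\}$ at these points, it computes a list of vectors in time $\mathrm{poly}(d/\nu)$. If $G(y)=\langle J,y\rangle$ for at least a fraction $1/2+\nu$ of all $y$, then $J$ is in the list with probability at least $1/2$.*

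### A.2 Proof of Theorem 1

Lemma 1 turns a planted instance into Gaussian data. Lemma 2 shows that replacing any one block column hides the edge. Lemma 3 uses this to recover the whole block from a rule with a small advantage.

The passage between uniform variables on a torus and Gaussian variables is familiar from lattice reductions (Micciancio and Regev, 2007). Impagliazzo and Naor (1996) used the Goldreich–Levin theorem to pass from decision to search for subset sum. Agrawal et al. (2024) use resampling of entries for the corresponding step for $q$-SUM.

**Lemma 1.** *Fix $\eta\in(0,1/2]$. There is a randomized map from planted instances $a$ to arrays of $qN$ columns in $\mathbb R^n$, and an event $\mathcal G$ on an enlarged probability space, with the following properties.*

1. *The probability $\lambda=\Pr(\mathcal G\mid a,J)$ does not depend on $(a,J)$, and $1/\lambda\le C^n(1+\varepsilon^{-n}/M)$ with $C=C(q,\eta)$.*
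2. *Given $J$ and $\mathcal G$, the law of the array is within total variation distance $\eta$ of $P_J$.*

*Proof.* Put
$$
L=\lceil q/\varepsilon\rceil,\qquad M'=L^n,\qquad K=q+\lceil qM'/M\rceil,\qquad W=1+\sqrt q .
$$
Let $h_1=\dots=h_{q-1}=-h$ and $h_q=1$. All draws below are independent unless stated otherwise.

*Step 1: change the modulus.* Represent each $a_{l,i}$ in $\{0,\dots,M-1\}$. Draw $\xi_{l,i}$ uniformly from $[0,1)$ and set
$$
b_{l,i}=\lfloor M'(a_{l,i}+\xi_{l,i})/M\rfloor\in\mathbb Z_{M'}.
$$
A uniform $a_{l,i}$ gives a uniform $b_{l,i}$. The sum $\sum_l a_{l,j_l}$ is a multiple of $M$. Hence
$$
z=\sum_l b_{l,j_l}-\frac{M'}{M}\sum_l a_{l,j_l}
$$
is an integer congruent to $\sum_l b_{l,j_l}$ modulo $M'$, and $|z|\le K$.

Draw $z'$ uniformly from $\{-K,\dots,K\}$ and subtract it from every entry of list $q$. The event $z'=z$ has conditional probability $1/(2K+1)$. On this event the planted entries sum to zero modulo $M'$.

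*Step 2: move to the torus.* The map $\Phi(b)=(b/L,b/L^2,\dots,b/L^n)$ is a homomorphism from $\mathbb Z_{M'}$ to $\mathbb T^n$. Draw $t_1,\dots,t_{q-1}$ uniformly from $\mathbb T^n$, and put $t_q=-\sum_{l<q}t_l$. Set
$$
u_{l,i}=\Phi(b_{l,i})+\zeta_{l,i}+\varepsilon\sqrt{2/q}\,Z_{l,i}+t_l\in\mathbb T^n,
$$
where $\zeta_{l,i}$ is uniform on $[0,1/L)^n$ and $Z_{l,i}\sim N(0,\mathbf I_n)$.

If $b$ is uniform, then so is $\Phi(b)+\zeta$. Indeed, modulo 1, coordinate $r$ of $\Phi(b)$ is the $r$-th lowest base-$L$ digit of $b$ divided by $L$, plus a function of the lower digits. Adding coordinate $r$ of $\zeta$ makes it uniform given the preceding coordinates.

*Step 3: lift to the line.* Treat each coordinate $u$ of $u_{l,i}$ separately, with $v=|h_l|$. Return each point $y\in u+\mathbb Z$ with probability $\varphi_v(y)/W$. With the remaining probability, return a fresh draw $y\sim N(0,v^2)$. The corresponding entry of column $(l,i)$ is $y/h_l$.

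These probabilities are valid because unimodality and $v^2\ge3/(4q)$ give
$$
\sum_{y\in u+\mathbb Z}\varphi_v(y)\le1+\varphi_v(0)\le W.
$$
For uniform $u$, the first branch contributes density $\varphi_v/W$ and the second contributes $(1-1/W)\varphi_v$. The entry is then exactly standard normal.

*Unplanted columns.* Condition on $J$, the planted entries, all randomness attached to those entries, $z'$, and the $t_l$. The other entries of $a$ remain independent and uniform. By Steps 1–3, their columns are independent $N(0,\mathbf I_n)$ vectors.

*Planted columns.* Now condition instead on $a$, $J$, the $\xi_{l,i}$, and $z'=z$. Write $u_l=u_{l,j_l}$. Then
$$
\sum_l u_l=\sum_l\zeta_{l,j_l}+\sqrt2\,\varepsilon Z\pmod 1,\qquad Z\sim N(0,\mathbf I_n).
$$
The shifts make $u_1,\dots,u_{q-1}$ independent, uniform, and independent of this sum. Thus $(u_1,\dots,u_q)$ has density $g(\sum_l u_l)$, where $g$ is the density of the sum on $\mathbb T^n$. In particular, the conditional law $Q$ of the planted columns does not depend on the conditioning values.

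Each coordinate of $\sum_l\zeta_{l,j_l}$ lies in $[0,\varepsilon]$. For $0\le w\le\varepsilon$, the inequality $(x-w)^2\le2x^2+2\varepsilon^2$ gives $\varphi_{\sqrt2\varepsilon}(x-w)\ge\varphi_\varepsilon(x)/3$. Viewing $g$ as a periodic function, we obtain $g\ge3^{-n}\varphi_\varepsilon$ on $\mathbb R^n$. Keeping only the first branch in Step 3 now yields
$$
\begin{aligned}
Q(dx)&\ge(3W^q)^{-n}\,\varphi_\varepsilon\Big(x_q-h\sum_{l<q}x_l\Big)\prod_{l\le q}\varphi(x_l)\,dx\\
&=(3W^q)^{-n}\varphi(x_q)\,P(dx),
\end{aligned}
$$
where $P$ is the law of the $q$ block columns in (2).

Let $E=\{\|x_q\|^2\le n/\eta\}$. Markov's inequality gives $P(E)\ge1-\eta$. On $E$ we have $\varphi(x_q)\ge(2\pi)^{-n/2}\exp(-n/(2\eta))$. Therefore
$$
Q\ge C_1^{-n}P(\cdot\mid E)
$$
for some $C_1=C_1(q,\eta)$.

*The event $\mathcal G$.* Let $\mathcal G$ occur when $z'=z$ and an auxiliary uniform variable is at most $C_1^{-n}\,dP(\cdot\mid E)/dQ$, evaluated at the planted columns. The algorithm does not need to recognize this event.

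Its probability given $(a,J)$ is $\lambda=C_1^{-n}/(2K+1)$. Property 1 follows from $L\le2q/\varepsilon$. Given $J$ and $\mathcal G$, the planted columns have law $P(\cdot\mid E)$. The unplanted columns are independent standard normal vectors, independent of the planted ones. This proves property 2. ∎

For $S\subseteq[q]$, let $P_{I,S}$ be obtained from $P_I$ by replacing the columns $i_l$, $l\notin S$, with fresh standard normal vectors.

**Lemma 2.** *For every proper subset $S$ of $[q]$ and every screening rule,*
$$
\Big|\operatorname{ave}_I P_{I,S}\big(\{i_1,i_2\}\in\mathcal R\big)-\alpha\Big|\le\sqrt{q^{n+2}/(p-2)}=o(1).
$$

*Proof.* If $q\notin S$ or $S=\{q\}$, then $P_{I,S}=P_\emptyset$. Otherwise, let $\mathbf Y$ be the sum of the retained columns among $i_1,\dots,i_{q-1}$, scaled to unit variance. Given all other columns, $\mathbf X_{i_q}$ has law $N(\varrho\mathbf Y,(1-\varrho^2)\mathbf I_n)$, where
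$$
\varrho^2=(|S|-1)h^2\le\frac{q-2}{q-1}.
$$
The likelihood ratio $\mathcal L_I=dP_{I,S}/dP_\emptyset$ is thus that of $n$ normal pairs with correlation $\varrho$. Consequently $E_\emptyset\mathcal L_I^2=(1-\varrho^2)^{-n}\le q^n$.

Fix $i_1,i_2$, and let $\bar{\mathcal L}$ be the average of $\mathcal L_I$ over the other indices. Let $I$ and $I'$ be two independent uniform completions of $(i_1,i_2)$. If they share no further index, then $i_q\notin I'$, because $q\ge3$. Integrating out column $i_q$ first gives $E_\emptyset\mathcal L_I\mathcal L_{I'}=1$.

The completions share a further index with probability at most $q^2/(p-2)$. In that case, Cauchy–Schwarz bounds the expectation by $q^n$. Hence
$$
E_\emptyset(\bar{\mathcal L}-1)^2\le q^{n+2}/(p-2).
$$
The square root of this quantity bounds the change in the probability of reporting $\{i_1,i_2\}$. Averaging over $i_1,i_2$ completes the proof. ∎

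**Lemma 3.** *Let $\nu=2^{-q-2}\gamma$. Under the assumptions of Theorem 1, there is an algorithm with running time $(T+p)(\log p)^{O(1)}$ that maps an array to a list of tuples. If $p$ is large and the array has law $P_J$, the list contains $J$ with probability at least $\nu/2$.*

*Proof.* Append $p-qN$ standard normal columns. Draw once, and then keep fixed, a uniform permutation of the $p$ columns, an independent standard normal array $\mathbb X'$, and the random seed of the rule.

Let $d=\lceil\log_2(N+1)\rceil$. Identify each $i\in[N]$ with its binary expansion, a nonzero vector in $\mathbb F_2^d$. Then $J\in\mathbb F_2^{qd}$.

For $y=(y_1,\dots,y_q)\in\mathbb F_2^{qd}$, form a data set as follows. Keep column $(l,i)$ if $\langle y_l,i\rangle=0$, and otherwise replace it with the corresponding column of $\mathbb X'$. Apply the permutation and run the rule. For each pair $e$ of original column labels, let $F_e(y)\in\{0,1\}$ indicate whether $e$ is reported.

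Consider $e^*=\{(1,j_1),(2,j_2)\}$ and $S(y)=\{l:\langle y_l,j_l\rangle=0\}$. For fixed $y$, the permuted data have law $P_{I,S(y)}$ with $I$ uniform. Thus $EF_{e^*}(y)=\beta$ if $S(y)=[q]$. Otherwise $EF_{e^*}(y)=\alpha+o(1)$, by Lemma 2.

For uniform $y$, the set $S(y)$ is a uniform subset of $[q]$, and $(-1)^{\langle J,y\rangle}=(-1)^{q-|S(y)|}$. Therefore the random variable
$$
A=\operatorname{ave}_y\,F_{e^*}(y)(-1)^{\langle J,y\rangle}
$$
satisfies
$$
EA=2^{-q}(\beta-\alpha)+o(1)\ge2\nu .
$$
Since $A\le1$, it follows that $\Pr(A\ge\nu)\ge\nu$. As $J\ne0$, the function $1-F_{e^*}$ agrees with $\langle J,\cdot\rangle$ on exactly a fraction $1/2+A$ of its inputs. The Goldreich–Levin algorithm applied to $1-F_{e^*}$ therefore lists $J$ with probability at least $\nu/2$.

The pair $e^*$ is unknown, so we decode all pairs using the same query points. These points are chosen in advance, and one run of the rule at each of them gives the answers for every $e$. Only $T(\log p)^{O(1)}$ pairs are reported in any of these runs. All other pairs share a single answer sequence, which we decode once. Each decoding costs $(\log p)^{O(1)}$ operations. We return the union of the lists. ∎

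**Completion of the proof.** We may assume that the claimed running time is polynomial in $p$, since otherwise exhaustive search meets it.

Take $\eta=\nu/4$. Apply the map of Lemma 1 independently $\lceil1/\lambda\rceil$ times to the instance $a$, and apply Lemma 3 to each array. The total time is
$$
\lceil1/\lambda\rceil\,(T+p)(\log p)^{O(1)}\le(T+p)(1+\varepsilon^{-n}/M)p^{o(1)}.
$$

With probability at least $1/2$, the event $\mathcal G$ occurs in some repetition. Condition on this, and consider the first such repetition. Because $\lambda$ does not depend on $(a,J)$, the joint law of $J$ and that array equals their law in a single repetition conditioned on $\mathcal G$. The combined list therefore contains $J$ with probability at least
$$
\tfrac12(\nu/2-\eta)=\nu/8 .
$$

Keep the distinct candidates that are zero-sum tuples for $a$, and output one uniformly at random. Each tuple other than $J$ has zero sum with probability $1/M$, so the expected number of other solutions is at most 1. By Markov's inequality, there are more than $16/\nu$ of them with probability at most $\nu/16$. The success probability is thus at least $(\nu/16)/(1+16/\nu)$.

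To implement Step 3, omit from the first branch the points with $|y|>\log p$. Their total probability is smaller than every fixed negative power of $p$. Only polynomially many draws are made, so the success probability changes by $o(1)$. ∎

The reduction also works with bit operations when the rule reads its input to polylogarithmically many bits. Each discrete decision in the construction compares a uniform variable with an explicit number or rounds a variable of bounded density. Polylogarithmic working precision therefore reproduces all these decisions with probability $1-o(1)$.

### A.3 Proof of Theorem 2

*False discoveries.* Let $\mathbf U$ be uniform on the unit sphere of $\mathbb R^m$, and let $F$ be a subspace of dimension $q-1$. For $0<x\le1$,
$$
\Pr\{\operatorname{dist}(\mathbf U,F)\le x\}\le2^{m/2}x^{n-q}. \tag{A.1}
$$
To see this, write $\mathbb B^k$ for the unit ball of dimension $k$. The part of $\mathbb B^m$ whose directions satisfy the event lies in $\mathbb B^{q-1}\times x\mathbb B^{n-q}$. Moreover, $\mathbb B^{q-1}\times\mathbb B^{n-q}\subset\sqrt2\,\mathbb B^m$. Comparing volumes gives (A.1).

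Rounding to $\Lambda$ moves a vector by at most $\tau/2$. Any solution $(i_1,\dots,i_r)$ found in a round therefore satisfies
$$
\Big\|\mathbf V_{i_1}+\sum_{l\ge2}w_l\mathbf V_{i_l}\Big\|\le2q\tau .
$$
Its indices are distinct because their colors differ. Thus $\mathbf U_{i_1}$ is within $2q\tau$ of the span of $|D|+r-1=q-1$ other U-scores.

By (A.1) and a union bound, the probability that this holds for some feature independent of all the others is at most
$$
p^q\,2^{m/2}(2q\tau)^{n-q}\le2^{q/2}\big(2\sqrt2\,q/\ell\big)^{n-q}\to0 .
$$
This proves part 2. Outside this event, $D\subseteq B$ at all times.

*Strong edges.* Let $\{j,k\}$ be strong, so that $j,k\in B$. Then
$$
\operatorname{Var}(X_j\mid X_{B\setminus\{j\}})=\big(1-(\rho^{jk})^2\big)\operatorname{Var}(X_j\mid X_{B\setminus\{j,k\}})\le\frac{\tau^2}{\ell^2}\operatorname{Var}(X_j).
$$
Using the population regression coefficients gives
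$$
\operatorname{dist}\big(\mathbf U_j,\operatorname{span}\{\mathbf U_i:i\in B\setminus\{j\}\}\big)^2\le\frac{\tau^2}{\ell^2}\cdot\frac{Y_1}{Y_2},
$$
where $Y_1$ and $Y_2$ are possibly dependent $\chi^2_m$ variables. The Markov and Chernoff bounds give
$$
\Pr(Y_1/Y_2>\ell^2)\le\Pr(Y_1>\ell m)+\Pr(Y_2<m/\ell)\le\frac1\ell+\Big(\frac3\ell\Big)^{m/2}\to0 .
$$
There are at most $q$ endpoints of strong edges. With probability tending to one, the distance above is at most $\tau$ for all of them.

Consider a round in which $D\subseteq B$ and some such endpoint $j$ is outside $D$. Projecting its approximate linear relation gives
$$
\Big\|\sum_{i\in B\setminus D}c_i\mathbf V_i\Big\|\le\tau,\qquad c_j=1.
$$
Divide by a coefficient of largest modulus. The norm remains at most $\tau$, one coefficient equals 1, and the others lie in $[-1,1]$.

With probability at least $q^{-q}$, the $r$ indices of $B\setminus D$ receive distinct colors, with color 1 on the index whose coefficient was normalized to 1. Since $\|\mathbf V_i\|\le1$, rounding the other coefficients adds at most $(r-1)\tau$ to the norm. Rounding the vectors adds at most $r\tau/2$. The resulting sum is a point of $\Lambda$ with norm at most $3q\tau/2$, so it is one of the targets.

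Each repetition therefore finds a solution with probability at least $q^{-q}/2$, and the round fails with probability $o(1)$. There are at most $q$ rounds. Hence, with probability tending to one, the final set $D$ contains every endpoint of a strong edge. None of the bounds depends on $\boldsymbol\Sigma$. This proves part 1.

*Running time.* There are at most $(2/\tau+1)^{q-1}\le p^{\Delta+o(1)}$ coefficient vectors and $2^{O(n)}$ targets. An encoded lattice vector has $O(m\log(qm/\tau))=O(\log^2p)$ bits. The algorithm thus makes at most $p^{\Delta+o(1)}$ solver calls on lists of length at most $p$, and each call takes $p^{1+o(1)}$ operations to prepare. Both time bounds follow. ∎

### A.4 Proofs of the corollaries

For Corollary 1, suppose that $\beta-\alpha\ge\gamma>0$ for infinitely many $p$. Pass to a subsequence on which $p$ is constant modulo $q$. Take $\theta=\max(q,bn)$ and $M=\lceil N^\theta\rceil$, so that $\varepsilon^{-n}/M=O(1)$. Theorem 1 gives $s_q(\theta)\le s<s_q^-$, a contradiction.

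Part 1 of Corollary 2 follows from Theorem 2. For part 2, take $\varepsilon=\tau/(\ell\sqrt{2q})$ and $M=N^q$. By (1) and (3), the edge $\{i_1,i_2\}$ is strong. Since $n\log\ell=(\log p)(\log\ell)/\ell=o(\log p)$,
$$
\frac{\varepsilon^{-n}}{M}=p^{qn/(n-q)-q+o(1)}=p^{\Delta+o(1)}.
$$
If $\beta-\alpha\ge\gamma>0$ infinitely often, Theorem 1 would solve the planted problem in time $N^{s_q-\delta+o(1)}$ along an infinite sequence. This contradicts the definition of $s_q$. Hence $\beta\le\alpha+o(1)$, and some location $I$ has power at most the average $\beta$. ∎

## Appendix B: Computational Complexity of PARSEC

**Proof of Theorem 3.** Let $\angle$ denote the angle between two lines through the origin. It satisfies the triangle inequality.

Put $\mathbf v=\mathbf S_j^{-1}\mathbf U_k$. The hypothesis gives $\|(m/p)\mathbf U_k-\mathbf v\|\le(\psi/\pi)\|\mathbf v\|$, so
$$
\angle(\mathbf U_k,\mathbf v)\le\arcsin(\psi/\pi)\le\psi/2 .
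$$
The pair $j<k$ is a discovery exactly when $\angle(\mathbf U_j,\mathbf v)\le\psi$. This has two consequences.

- Every discovery satisfies $\min_\pm\|\mathbf U_j\pm\mathbf U_k\|\le3\psi/2$.
- Every pair with $\|\mathbf U_j-\mathbf U_k\|\le\psi/\pi$ has $\angle(\mathbf U_j,\mathbf U_k)\le\psi/2$, and so is a discovery.

Partition $\mathbb R^m$ into cubes of side $\psi/(\pi\sqrt m)$, and let $n_c$ be the number of U-scores in cube $c$. By the second consequence, $\sum_c n_c^2\le p+2N_\rho$.

Call cubes $c$ and $c'$ neighbors, written $c\sim c'$, if $c$ is within distance $3\psi/2$ of $c'$ or of $-c'$. This relation is symmetric, and each cube has $2^{O(n)}$ neighbors. By the first consequence, it suffices to examine pairs in neighboring cubes. Their number is at most
$$
\sum_{c\sim c'}n_cn_{c'}\le\sum_{c\sim c'}\frac{n_c^2+n_{c'}^2}{2}\le2^{O(n)}(p+2N_\rho).
$$

Sorting the occupied cubes and looking up their neighbors takes $2^{O(n)}p\log p$ operations. All the matrices $\mathbf S_j^{-1}$ can be computed in $O(n^3p)$ operations. Each candidate is then checked exactly from (4) in $O(n^2)$ operations. ∎
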